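# A Short Proof of a Corrected Convergence Rate for Simultaneous Functional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Hu, Liu, You and Cao (2024) estimate the slope function of a functional quantile regression by a penalized bivariate spline, and their main theorem gives its rate of convergence. We show that the theorem cannot hold as stated: in a Gaussian example satisfying its hypotheses, the estimator is unbounded in probability. We then give a short proof of a corrected theorem, for fully observed curves and truncation levels $m$ such that the rate tends to zero and $m^3=o(n)$. Both original conclusions hold, with the truncation bias corrected, when the ridge parameter is small and the mesh is fine enough relative to it. Under the original tuning, the corrected rate holds in mean over the quantile levels for the projection of the estimator onto the estimated principal components. The proof uses one maximal inequality and no eigenvalue spacing.

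*Key words and phrases:* Bivariate splines; Convexity; Functional principal components; Quantile regression.

## 1. Introduction

Let $Y$ be a scalar response and $X$ a random curve on $[0,1]$. Functional quantile regression assumes that
$$Q_Y(u\mid X)=c(u)+\int_0^1X(t)\beta(t,u)\,dt \tag{1.1}$$
for all $u$ in a compact interval $\mathscr A\subset(0,1)$. The aim is to estimate $\beta$ on $\Omega=[0,1]\times\mathscr A$.

Model (1.1) goes back to Cardot et al. (2005). Kato (2012) fitted it level by level on $m$ estimated principal component scores, and obtained the minimax rate that Hall and Horowitz (2007) had found for mean regression. Hu et al. (2024) fit all levels together, using a bivariate spline with ridge and roughness penalties. Hu and Cao (2026) study a related estimator without principal component truncation.

Theorem 1 of Hu et al. (2024) asserts an $L^2(\Omega)$ error of order
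$$\kappa_m^{-1/2}m^{1/2}n^{-1/2}\vee m^{-(2\zeta+1)/2}, \tag{1.2}$$
where $\kappa_m\asymp m^{-\alpha}$ is the $m$th covariance eigenvalue and $\zeta$ measures the decay of the slope coefficients. It also asserts that the error exceeds a multiple of the first term at only a proportion $o_p(m^{-1-\alpha}n^{-1/2})$ of the levels.

We do not prove that statement, because it is false. The exponent $2\zeta+1$ should read $2\zeta-1$. More seriously, the ridge parameter is allowed to vanish so quickly with the mesh size that both assertions fail (Proposition 1). For fully observed curves, a vanishing rate and $m^3=o(n)$, Theorem 1 recovers both conclusions for the same estimator, with the corrected bias and a different relation between ridge and mesh. Theorem 2 keeps the original tuning and bounds the part of the estimator that enters the fitted quantiles.

The closest earlier proof available to us is Kato's; we have not seen the supplement containing the proofs of Hu et al. Kato controls the error in the estimated scores, and assumes spaced eigenvalues for this purpose. Three observations shorten the argument.

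1. Given the curves, the standardized estimated scores form an exactly orthonormal fixed design. They never have to be compared with the true scores.
2. The centered gradient of the check loss does not depend on $u$. One bound on it covers all levels and all coefficients.
3. The loss is convex in the coefficients and affine in $u$. Levelwise fits can therefore be glued into a spline without any smoothness of the fitted path.

The ingredients have precedents. Conditioning on the design and comparing regularized covariance operators are standard for least squares (Caponnetto and De Vito, 2007; Hucker and Wahl, 2022). The bias bound uses the argument of Davis and Kahan (1970). Integrating the gradient of the check loss follows Knight (1998), and extending a local quadratic bound by convexity follows Belloni and Chernozhukov (2011). Rates uniform in $u$ for observed regressors appear in Belloni et al. (2019).

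Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials below.

## 2. The Method

### 2.1 Estimation Procedure

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $s_u=s(\cdot,u)$. Let $X$ have mean $\mu$ and covariance operator $K$, with eigenpairs $(\kappa_k,\phi_k)$ and scores $\xi_k=\langle X-\mu,\phi_k\rangle$. Put $x_i=X_i-\bar X$. Let $\hat K=n^{-1}\sum_i x_i\otimes x_i$ have eigenpairs $(\hat\kappa_k,\hat\phi_k)$, let $\hat P$ project onto the span of $\hat\phi_1,\dots,\hat\phi_m$, and put $\hat Q=I-\hat P$.

With $\rho_u(y)=y(u-1\{y<0\})$, define
$$L_u(a,b)=\frac1n\sum_{i=1}^n\rho_u\big(Y_i-a-\langle x_i,\hat Pb\rangle\big)+\lambda\|b\|^2,\qquad a\in\mathbb R,\ b\in L^2[0,1].$$

Let $\Delta$ be a quasi-uniform triangulation of $\Omega$ with longest edge $h\le1$. Let $S=S_d^r(\Delta)$ be the space of $C^r$ splines of degree $d\ge3r+2$ on it. Let $S_0$ be the space of splines of degree $d$ on $\mathscr A$ with equally spaced knots at most $h$ apart. Let $A$ be an equally spaced grid of $n_A$ levels across $\mathscr A$, and write $\operatorname{ave}$ for the average over $u\in A$.

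The estimator $(\hat g,\hat\beta)$ minimizes
$$\operatorname{ave}L_u\{g(u),s_u\}+\lambda_2R(s),\qquad (g,s)\in S_0\times S, \tag{2.1}$$
where $R(s)$ integrates $s_{tt}^2+2s_{tu}^2+s_{uu}^2$ over the triangles. This is criterion (2.10) of Hu et al., with $\lambda=n_An_T\lambda_{1,n}$. Since the curves are fully observed, we read their average over $n_T$ time points as an integral.

### 2.2 Tuning Parameters

In this notation, the tuning conditions of Hu et al. are
$$\begin{gathered}h^{d+1}=o(m^{-1/2-\alpha}n^{-3/2}),\qquad m^{(\alpha-1)/3}=o(n_Ah),\\ \lambda\asymp m^{-1/2}nh^{d+1},\qquad \lambda_2=o\{\lambda h^4(n_An_T)^{-2}\}.\end{gathered} \tag{2.2}$$

They measure the mesh by $h^{d+1}$, the error in approximating $\beta$. We also need to measure how well it resolves the curves. Let $\Pi_h$ project onto the span of $\{\cos(\pi kt):0\le k\le h^{-1/2}\}$, and set
$$\omega(h)=h^{1/2}+\{E\|(I-\Pi_h)(X-\mu)\|^2\}^{1/2}.$$
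By dominated convergence, $\omega(h)\to0$ as $h\to0$, with no smoothness assumption on $X$.

## 3. Theoretical Results

We assume (1.1) and the following conditions.

(A1) The pairs $(Y_i,X_i)$ are independent copies of $(Y,X)$.

(A2) $E\xi_k^4\le C\kappa_k^2$ for all $k$.

(A3) $C^{-1}k^{-\alpha}\le\kappa_k\le Ck^{-\alpha}$ for all $k$, where $\alpha>1$.

(A4) The conditional density of $Y$ satisfies $f\le C$, $|\partial f/\partial y|\le C$ and $f\{Q_Y(u\mid X)\mid X\}\ge C^{-1}$ for $u\in\mathscr A$.

(A5) $\beta_u=\sum_k\beta_k(u)\phi_k$ with $|\beta_k(u)|\le Ck^{-\zeta}$, where $\zeta>\alpha/2+1$. Also, $\beta\in W_\infty^{d+1}(\Omega)$ and $c\in W_\infty^{d+1}(\mathscr A)$.

These are the conditions of Hu et al., without their eigenvalue spacing and their condition on $\int EX^4(t)\,dt$. Condition (A5) makes explicit the identifiability of $\beta$ and the smoothness behind the uniform spline approximations that they use.

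Define the corrected rate
$$\tau_n=\kappa_m^{-1/2}m^{1/2}n^{-1/2}\vee m^{-(2\zeta-1)/2}.$$
Our conditions on the tuning parameters are as follows.

(B1) $\tau_n\to0$ and $m^3=o(n)$.

(B2) $h^{d+1}=O(n^{-1/2})$, $n_Ah\to\infty$, $0<\lambda=O(\kappa_m\tau_n)$ and $0\le\lambda_2=O(h^3\wedge n^{-1})$.

Condition (B1) holds at the optimal level $m\asymp n^{1/(\alpha+2\zeta)}$. For $\alpha\ge2$, its second part follows from its first. Condition (B2) follows from (2.2) when $n_T\ge n^{1/4}$.

For a constant $M$, let
$$A_1=\{u\in A:\|\hat\beta_u-\beta_u\|\ge M\tau_n\}.$$

**Theorem 1.** *Assume (A1)–(A5), (B1) and (B2), and put $\eta_n=\omega(h)/(\lambda\kappa_m^{1/2})$. For a sufficiently large constant $M$,*
$$\|\hat\beta-\beta\|_{L^2(\Omega)}=O_p(\tau_n+\eta_n^{1/2}),\qquad |A_1|=O_p(n_A\eta_n/\tau_n^2).$$
*In particular, if $\eta_n=o(n^{-3/2})$, then*
$$\|\hat\beta-\beta\|_{L^2(\Omega)}=O_p(\tau_n),\qquad |A_1|=o_p(m^{-1-\alpha}n^{-1/2}n_A). \tag{3.1}$$

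**Remark 1.** For any admissible $m$ and $\lambda$, every sufficiently fine mesh gives $\eta_n=o(n^{-3/2})$. When $m\gtrsim n^{1/(\alpha+2\zeta)}$, the first term of $\tau_n$ dominates, and (3.1) consists of exactly the two conclusions of Hu et al. At the optimal level, the rate is $n^{-(2\zeta-1)/(2\alpha+4\zeta)}$.

**Remark 2.** The exponent in $\tau_n$ cannot be replaced by that in (1.2). Take a Gaussian location model with the cosine basis, $\kappa_k=k^{-\alpha}$, $\beta_k=k^{-\zeta}$ and $\zeta>d+2$. For fixed $m$, $\hat P$ converges in probability to the projection onto the first $m$ cosines. So if $m\to\infty$ slowly enough, every function in the range of $\hat P$ is at distance at least $C^{-1}m^{1/2-\zeta}$ from $\beta_u$, with probability tending to one. When $\eta_n=o(n^{-3/2})$, the proof of Theorem 1 places $\hat\beta$ within $o_p(\tau_n)$ of that range in root mean square. The same example shows that the threshold in $A_1$ must include the bias.

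The next result needs no condition on $\eta_n$, so it covers the original tuning.

**Theorem 2.** *Under (A1)–(A5), (B1) and (B2),*
$$\operatorname{ave}\|\hat P\hat\beta_u-\beta_u\|=O_p(\tau_n).$$
*There is also a set $A_2\subset A$ with $|A_2|/n_A=O_p(m^2\kappa_m\tau_n^2)=o_p(1)$ such that*
$$n_A^{-1}\sum_{u\in A\setminus A_2}\|\hat P\hat\beta_u-\beta_u\|^2=O_p(\tau_n^2).$$

Neither the term $\eta_n^{1/2}$ in Theorem 1 nor the projection in Theorem 2 can simply be dropped.

**Proposition 1.** *Fix $\alpha>1$ and a sequence $m\to\infty$ with $m\le n-2$. There are a Gaussian curve $X$, an independent standard normal $Y$, and tuning parameters satisfying (2.2), with the following properties. Conditions (A1)–(A5) hold with $\beta=0$, both in our form and in that of Hu et al. For infinitely many $n$,*
$$P\big(\|\hat\beta_u\|>n\text{ for at least half of the }u\in A\big)\ge1/2.$$
*On this event, $\|\hat\beta-\beta\|_{L^2(\Omega)}\ge n/C$.*

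**Remark 3.** The proposition allows the optimal $m$. Its proof also applies when the ridge term is averaged over any time grid or integrated over $\Omega$, so it does not depend on our reading of the criterion.

## 4. Conclusions and Discussion

The loss sees only $\hat P\hat\beta$. The remaining component is controlled by the penalties, which must be strong enough to stop the spline from fitting noise through that component. Theorem 1 gives a sufficient balance, and Proposition 1 shows that (2.2) does not.

We do not claim that our balance is sharp, and it generally requires a much finer mesh than (2.2). The counterexample uses irregularly ordered eigenfunctions, so it does not decide whether (2.2) suffices under additional smoothness of $X$. We also leave open discretely observed curves and, for $\alpha<2$, the range $n^{1/3}\lesssim m\ll n^{1/(1+\alpha)}$.

## Supplementary Materials

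### S1. Standard Tools

The constant $C$ may change from line to line, and $|\cdot|$ denotes the Euclidean norm of a vector. We use three textbook facts.

**(F1)** If the derivatives of order $d+1$ of a function on $\Omega$ are bounded by $B$, some $s\in S$ approximates its derivatives of order $k\le2$ within $CBh^{d+1-k}$ on every triangle (Lai and Schumaker, 2007, Theorem 10.10). The same holds in $S_0$ for $k=0$ (de Boor, 2001, Chapter XII).

**(F2)** If a family $\mathcal C$ of subsets of $\{1,\dots,n\}$ has VC dimension at most $V$, and the $\sigma_i$ are independent random signs, then
$$E\max_{I\in\mathcal C}\sum_{i\in I}\sigma_iw_i\le C\Big(V\sum_iw_i^2\Big)^{1/2}.$$
This is Dudley's inequality with the covering bound $(2/\epsilon)^{CV}$, applied to the probability measure with weights proportional to $w_i^2$ (Vershynin, 2018, Theorems 8.1.3 and 8.3.18).

**(F3)** If $Z$ is a function of independent variables and changing the $i$th changes $Z$ by at most $b_i$, then $P(Z>EZ+x)\le\exp(-2x^2/\sum_ib_i^2)$ (McDiarmid, 1989).

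We also need to compare the grid with the integral. By scaling and equivalence of norms on polynomials, $\|\partial_us\|_{L^2(\Omega)}\le Ch^{-1}\|s\|_{L^2(\Omega)}$ for $s\in S$. The Riemann sum for $\int\|s_u\|^2du$ therefore has error at most
$$Cn_A^{-1}\int_\Omega|s\,\partial_us|\le C(n_Ah)^{-1}\|s\|_{L^2(\Omega)}^2.$$
Thus, when $n_Ah\to\infty$,
$$\operatorname{ave}\|s_u\|^2\asymp\|s\|_{L^2(\Omega)}^2\quad\text{uniformly in }s\in S. \tag{S.1}$$

### S2. Four Lemmas

Lemmas 1–3 assume (A1)–(A5), (B1) and (B2). Define
$$z_i=\big(1,\hat\kappa_1^{-1/2}\langle x_i,\hat\phi_1\rangle,\dots,\hat\kappa_m^{-1/2}\langle x_i,\hat\phi_m\rangle\big)^{\mathrm T},\qquad \Lambda^2=\frac1n\sum_i|z_i|^4,\qquad \delta_n=\kappa_m^{1/2}\tau_n.$$
Whenever $\hat\kappa_m>0$, we have exactly
$$n^{-1}\sum_iz_iz_i^{\mathrm T}=I_{m+1}. \tag{S.2}$$
By (B1), $m\to\infty$ and $m\delta_n\le(m^3/n)^{1/2}+Cm^{3/2-\zeta-\alpha/2}\to0$.

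**Lemma 1.** *With probability tending to one, $\kappa_m/2\le\hat\kappa_m\le3\kappa_m/2$, $\hat\kappa_1\le C$ and $\sup_u\|\hat Q\beta_u\|\le C\tau_n$. Moreover, $\Lambda=O_p(m)$.*

*Proof.* Put $W=(K+\kappa_m)^{-1/2}$ and $U_i=W(X_i-\mu)$. By Minkowski's inequality, (A2) and (A3),
$$(E\|U_i\|^4)^{1/2}\le C\sum_k\frac{\kappa_k}{\kappa_k+\kappa_m}\le Cm.$$
In the same way, $E\|X-\mu\|^4\le C$. The operator
$$W(\hat K-K)W=n^{-1}\sum_i\{U_i\otimes U_i-E(U_i\otimes U_i)\}-\bar U\otimes\bar U$$
therefore has Hilbert–Schmidt norm $O_p(mn^{-1/2})=o_p(1)$. So, with probability tending to one,
$$\tfrac34(K+\kappa_m)\le\hat K+\kappa_m\le\tfrac54(K+\kappa_m).$$
The min–max principle gives the eigenvalue bounds. These in turn give
$$|z_i|^2\le1+3\langle x_i,(\hat K+\kappa_m)^{-1}x_i\rangle\le1+4\|U_i-\bar U\|^2,$$
and hence $\Lambda=O_p(m)$.

For the bias, suppose first that $\kappa_k\ge3\kappa_m$. Then $\kappa_k-\hat K\ge\kappa_k/2$ on the range of $\hat Q$. The identity $(\kappa_k-\hat K)\hat Q\phi_k=\hat Q(K-\hat K)\phi_k$ yields
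$$\|\hat Q\phi_k\|\le2\kappa_k^{-1}\|(\hat K-K)\phi_k\|.$$
All other indices satisfy $k\ge m/C$. Hence
$$\sup_u\|\hat Q\beta_u\|\le C\sum_kk^{-\zeta}\kappa_k^{-1}\|(\hat K-K)\phi_k\|+Cm^{1/2-\zeta}.$$
Now
$$(\hat K-K)\phi_k=n^{-1}\sum_i\{\xi_{ik}(X_i-\mu)-\kappa_k\phi_k\}-\bar\xi_k(\bar X-\mu).$$
By Cauchy–Schwarz and (A2), its expected norm is at most $C(\kappa_k/n)^{1/2}$. The sum over $k$ thus has expectation at most $Cn^{-1/2}\sum_kk^{\alpha/2-\zeta}=O(n^{-1/2})=o(\tau_n)$. ∎

Let $F_i$ be the distribution function of $Y_i$ given $X_i$. At every level $u$, the centered gradient of the check loss is
$$G(\theta)=\frac1n\sum_iz_i\big[1\{Y_i\le z_i^{\mathrm T}\theta\}-F_i(z_i^{\mathrm T}\theta)\big],\qquad\theta\in\mathbb R^{m+1}.$$

**Lemma 2.** *With probability tending to one, $\sup_\theta|G(\theta)|\le C(m/n)^{1/2}\le C\delta_n$.*

*Proof.* Condition on the curves, and put $p=m+1$. For a unit vector $\nu$, let $Z_\nu=\sup_\theta\nu^{\mathrm T}G(\theta)$ and $w_i=\nu^{\mathrm T}z_i$. By (S.2), $\sum_iw_i^2=n$.

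The sets $\{i:Y_i\le z_i^{\mathrm T}\theta\}$ are cut out by half-spaces in $\mathbb R^{p+1}$, so their VC dimension is at most $p+2$. Symmetrization and (F2) give $EZ_\nu\le C(p/n)^{1/2}$. Changing $Y_i$ changes $Z_\nu$ by at most $|w_i|/n$, so (F3) gives
$$P\{Z_\nu>(C+1)(p/n)^{1/2}\}\le e^{-2p}.$$
The unit sphere has a $1/2$-net of at most $5^p$ points, and $\sup_\theta|G(\theta)|$ is at most twice the maximum of $Z_\nu$ over the net. Finally, $5^pe^{-2p}\to0$. ∎

Next we change coordinates. Put
$$\theta(a,b)=\big(a,\hat\kappa_1^{1/2}\langle b,\hat\phi_1\rangle,\dots,\hat\kappa_m^{1/2}\langle b,\hat\phi_m\rangle\big)^{\mathrm T},$$
so that the $i$th fitted value is $z_i^{\mathrm T}\theta(a,b)$. Let $a_u^0=c(u)+\langle\bar X,\beta_u\rangle$, $\theta_u=\theta(a_u^0,\beta_u)$ and $v=\theta(a,b)-\theta_u$. Then
$$L_u(a,b)=L_u(a_u^0,\hat P\beta_u)+\ell_u(v)+\lambda\|\hat Qb\|^2 \tag{S.3}$$
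defines a convex function $\ell_u$ on $\mathbb R^{m+1}$ with $\ell_u(0)=0$. On the event of Lemma 1,
$$\|\hat Pb-\beta_u\|\le C(\kappa_m^{-1/2}|v|+\tau_n). \tag{S.4}$$

**Lemma 3.** *There is a constant $C_1$ such that, with probability tending to one, for all $u\in\mathscr A$,*
$$|\ell_u(v)|\le C_1(|v|^2+\delta_n|v|)\quad\text{for all }v, \tag{S.5}$$
$$\ell_u(v)\ge C_1^{-1}\min(|v|^2,|v|/\Lambda)\quad\text{for }|v|\ge C_1\delta_n. \tag{S.6}$$

*Proof.* Put $w_i=z_i^{\mathrm T}v$, so that $n^{-1}\sum_iw_i^2=|v|^2$. The check loss contributes to $\ell_u(v)$ the amount
$$\int_0^1\frac1n\sum_iw_i\big[1\{Y_i\le z_i^{\mathrm T}\theta_u+tw_i\}-u\big]\,dt.$$
By Lemma 2, replacing the indicators by their conditional means changes this by at most $C\delta_n|v|$.

The true conditional quantile is $q_i=z_i^{\mathrm T}\theta_u+\langle x_i,\hat Q\beta_u\rangle$, and Lemma 1 gives
$$n^{-1}\sum_i\langle x_i,\hat Q\beta_u\rangle^2\le\hat\kappa_m\|\hat Q\beta_u\|^2\le C\delta_n^2.$$
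Since $F_i$ is Lipschitz, replacing $z_i^{\mathrm T}\theta_u$ by $q_i$ costs at most another $C\delta_n|v|$. What remains is
$$\Psi(v)=\int_0^1\frac1n\sum_iw_i\{F_i(q_i+tw_i)-F_i(q_i)\}\,dt.$$
By Cauchy–Schwarz, $n^{-1}\sum_i|w_i|^3\le\Lambda|v|^3$. Taylor's formula and (A4) therefore give
$$0\le\Psi(v)\le C|v|^2,\qquad \Psi(v)\ge C^{-1}|v|^2-C\Lambda|v|^3.$$

The ridge contributes $\lambda\|\hat P(b-\beta_u)\|^2+2\lambda\langle\beta_u,\hat P(b-\beta_u)\rangle$. As $\lambda=O(\kappa_m\tau_n)$, the first term lies in $[0,C|v|^2]$ and the second has absolute value at most $C\delta_n|v|$. This proves (S.5), and also
$$\ell_u(v)\ge C^{-1}|v|^2-C\Lambda|v|^3-C\delta_n|v|.$$
The right side is at least $|v|^2/(2C)$ when $4C^2\delta_n\le|v|\le1/(4C^2\Lambda)$. This range is nonempty with probability tending to one, because $\Lambda\delta_n=o_p(1)$. By convexity, $\ell_u(v)/|v|$ is nondecreasing along rays from the origin, which gives (S.6) for larger $|v|$. ∎

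The last lemma is deterministic.

**Lemma 4.** *Let $0\le\lambda\le1$ and $\hat\kappa_1\le D$. Suppose that for each $u\in\mathscr A$, the pair $(a_u,b_u)$ minimizes $L_u$ and $|a_u|+\|b_u\|\le D$. Then some $(g,s)\in S_0\times S$ satisfies $s^2\le C_Dh^{-1/2}$, $R(s)\le C_Dh^{-5/2}$ and*
$$\sup_u\big[L_u\{g(u),s_u\}-\min L_u\big]\le C_D\Big\{h^{1/2}+\sup_u\|(I-\Pi_h)b_u\|\Big\}. \tag{S.7}$$
*The constant $C_D$ depends on the sample only through $D$.*

*Proof.* Because $\sum_ix_i=0$, we have $L_u(a,b)-L_{u'}(a,b)=(u-u')(\bar Y-a)$. Optimality at $u'$ then gives
$$L_u(a_{u'},b_{u'})-\min L_u\le(u-u')(a_u-a_{u'})\le2D|u-u'|.$$
Take a smooth nonnegative partition of unity $\{\chi_j\}$ on $\mathscr A$ with bounded overlap. Choose it so that $\chi_j$ is supported within $h^{1/2}$ of a point $u_j'\in\mathscr A$ and has $k$th derivative $O(h^{-k/2})$. Set
$$(\bar g(u),\bar s_u)=\sum_j\chi_j(u)\,(a_{u_j'},\Pi_hb_{u_j'}).$$
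The function $L_u$ is convex, and it is Lipschitz on bounded sets with constants controlled by $D$. Hence $(\bar g,\bar s)$ satisfies (S.7).

By Cauchy–Schwarz on the cosine coefficients, the derivatives of $\bar s$ of total order $k\le d+1$ are at most $C_Dh^{-k/2-1/4}$. The same bound holds for $\bar g$. Now (F1) gives splines $(g,s)$ within $C_Dh^{d/2+1/4}\le C_Dh^{1/2}$ of $(\bar g,\bar s)$, with $|s|\le C_Dh^{-1/4}$ and second derivatives of $s$ at most $C_Dh^{-5/4}$. All three claims follow. ∎

### S3. Proofs of Theorems 1 and 2

Work on the events of Lemmas 1–3, and write
$$e_u=L_u\{\hat g(u),\hat\beta_u\}-\min L_u\ge0.$$

*Proof of Theorem 1.* By (S.3) and (S.6), $L_u$ has a minimizer $(a_u,b_u)$, for which $\hat Qb_u=0$ and $|v|<C_1\delta_n$. Hence (S.4) gives
$$\sup_u\|b_u-\beta_u\|\le C\tau_n. \tag{S.8}$$
In particular, Lemma 4 applies with a constant $D$.

Any $b$ in the range of $\hat P$ equals $n^{-1}\sum_iy_ix_i$, where $y_i=\langle x_i,\hat K^{-1}b\rangle$ and the inverse is taken on that range. Since $n^{-1}\sum_iy_i^2\le\|b\|^2/\hat\kappa_m$,
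$$\sup_u\|(I-\Pi_h)b_u\|\le C\kappa_m^{-1/2}\Big\{\frac1n\sum_i\|(I-\Pi_h)x_i\|^2\Big\}^{1/2}=O_p\{\kappa_m^{-1/2}\omega(h)\}.$$
Compare the minimizer of (2.1) with the pair from Lemma 4, whose roughness penalty is $O(h^{1/2})$ by (B2). This gives
$$\operatorname{ave}e_u=O_p\{\kappa_m^{-1/2}\omega(h)\}=O_p(\lambda\eta_n).$$

Since $L_u-\lambda\|b\|^2$ is convex, $e_u\ge\lambda\|\hat\beta_u-b_u\|^2$. Together with (S.8),
$$\|\hat\beta_u-\beta_u\|\le C\tau_n+(e_u/\lambda)^{1/2}.$$
For $M\ge C+1$, every $u\in A_1$ thus has $e_u\ge\lambda\tau_n^2$, which proves the bound on $|A_1|$.

Squaring and averaging gives $\operatorname{ave}\|\hat\beta_u-\beta_u\|^2=O_p(\tau_n^2+\eta_n)$. By (F1), some $s^*\in S$ satisfies $\sup|s^*-\beta|=O(h^{d+1})=O(\tau_n)$. Applying (S.1) to $\hat\beta-s^*$ proves the $L^2(\Omega)$ bound. Finally, (3.1) follows because $\tau_n^2\ge m^{1+\alpha}/(Cn)$. ∎

The derivation of (S.8) also works for $\lambda=0$ with $b$ restricted to the range of $\hat P$. It then gives Kato's rate for fully observed curves, without eigenvalue spacing.

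*Proof of Theorem 2.* By (F1), choose $g^*$ and $s^*$ uniformly within $O(n^{-1/2})$ of $c(u)+\langle\mu,\beta_u\rangle$ and $\beta$, with $R(s^*)=O(1)$. For this pair, uniformly in $u$, we have $|v|=O_p(n^{-1/2})$ and $\lambda\|\hat Qs_u^*\|^2=O(\delta_n^2)$. Lemma 3 gives $-C\delta_n^2\le\min\ell_u\le0$. Comparing with $(g^*,s^*)$ in (2.1), and using (S.3) and (S.5), we obtain $\operatorname{ave}e_u=O_p(\delta_n^2)$.

Let $\hat v_u=\theta\{\hat g(u),\hat\beta_u\}-\theta_u$. Since $e_u\ge\ell_u(\hat v_u)$, (S.6) gives
$$\operatorname{ave}\min(|\hat v_u|^2,|\hat v_u|/\Lambda)\le C_1^2\delta_n^2+C_1\operatorname{ave}e_u=O_p(\delta_n^2).$$
Take $A_2=\{u\in A:|\hat v_u|>1/\Lambda\}$. Then $|A_2|/n_A=O_p(m^2\delta_n^2)$, and
$$n_A^{-1}\sum_{u\in A\setminus A_2}|\hat v_u|^2=O_p(\delta_n^2),\qquad n_A^{-1}\sum_{u\in A_2}|\hat v_u|=O_p(m\delta_n^2)=o_p(\delta_n).$$
Both claims now follow from (S.4). ∎

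### S4. Proof of Proposition 1

Let $X=\sum_kk^{-\alpha/2}Z_k\phi_k$, where $Y,Z_1,Z_2,\dots$ are independent standard normal variables and $(\phi_k)$ is an ordering of the cosine basis. Both versions of (A1)–(A5) hold for every ordering. In the coordinates $(\phi_k)$, the sample does not depend on the ordering, so we may construct the ordering in stages.

Suppose $\phi_1,\dots,\phi_k$ have been chosen. Take a new, larger $n$ with $m\ge k+2$, and let $L_u^0$ denote $L_u$ with $\lambda=0$.

*Step 1: the first $k$ directions never attain the minimum.* We claim that, almost surely,
$$\gamma=\min_{u\in\mathscr A}\Big\{\min_{a,\ b\in\operatorname{span}(\phi_1,\dots,\phi_k)}L_u^0(a,b)-\min L_u^0\Big\}>0.$$
Both inner minima are concave on $(0,1)$, hence continuous in $u$. So if $\gamma=0$, a restricted fit is an unrestricted minimizer at some $u$. Let $I$ and $J$ index its zero and negative residuals. Restricted fits lie in a space of dimension at most $k+1$ that is independent of the responses, so $|I|\le k+1$ almost surely.

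Let $\mathcal M\subset\mathbf 1^\perp\subset\mathbb R^n$ be the span of the $m$ estimated score vectors. Optimality gives a subgradient vector $\psi$, orthogonal to $\mathbf 1$ and $\mathcal M$, with $\psi_i=u-1\{i\in J\}$ for $i\notin I$. Thus $\psi$ is a nonzero element of
$$\mathcal E_{I,J}=\mathbf 1^\perp\cap\operatorname{span}\big(\mathbf 1,\mathbf 1_J,\mathbf 1_{\{i\}}:i\in I\big),$$
a space of dimension at most $k+2\le m$.

By Gaussian rotation invariance, $\mathcal M$ is uniformly distributed among the $m$-dimensional subspaces of $\mathbf 1^\perp$. Almost surely, then, $\mathcal M^\perp$ meets each of the finitely many spaces $\mathcal E_{I,J}$ only at zero. This proves the claim.

*Step 2: a fine spline nearly attains the minimum.* Choose a constant $\gamma_0>0$ with $P(\gamma>2\gamma_0)>0.9$. Let $P_{\ge l}$ project onto the coordinates with index at least $l$. As $\hat P$ has finite rank, we can choose $l>k+1$ such that
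$$P\big(n\hat\kappa_1^{1/2}\|\hat PP_{\ge l}\|\le\gamma_0/2\big)>0.9.$$
Let $\phi_l,\dots,\phi_{l+n-1}$ be the $n$ unused cosines of lowest frequency, and let $\mathcal V$ be their span.

The $n\times n$ matrix of the corresponding true scores is almost surely invertible. So no nonzero linear combination of the $X_i$ is orthogonal to $\mathcal V$, and $\hat P\mathcal V$ is the whole range of $\hat P$. Consequently $L_u^0$ has minimizers in $\mathbb R\times\mathcal V$. They can be chosen bounded in $u$, since the check loss is coercive uniformly over $\mathscr A$. Choose $D$ so that they satisfy the hypotheses of Lemma 4 with probability above $0.9$. Work on the intersection of these three events.

For small $h$, $\Pi_h$ is the identity on $\mathcal V$. Apply Lemma 4 to $L_u^0$ and insert the resulting pair into (2.1). As the penalties are nonnegative,
$$\operatorname{ave}\big[L_u^0\{\hat g(u),\hat\beta_u\}-\min L_u^0\big]\le C_D(h^{1/2}+\lambda h^{-1/2}+\lambda_2h^{-5/2}). \tag{S.9}$$
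Take $\lambda=m^{-1/2}nh^{d+1}$ and $\lambda_2\le\lambda h^4/(nn_A^2n_T^2)$. With $n$ fixed, the right side tends to zero with $h$. Fix $h$ so small that it is at most $\gamma_0/2$ and $h^{d+1}\le m^{-1/2-\alpha}n^{-2}$. Then fix $n_A\ge nm^\alpha/h$. These choices comply with (2.2) and do not depend on the unfilled positions of the ordering.

*Step 3: a bounded spline cannot do so.* The sections $s_u$, for $s\in S$ and $u\in A$, span a finite-dimensional space. Cosines tend weakly to zero. We may therefore fill positions $k+1,\dots,l-1$ with unused cosines of such high frequency that every $b$ in this space has a component of norm at most $\gamma_0\|b\|/(2nD^{1/2})$ in their span.

A change $b'$ in the slope changes $L_u^0$ by at most $\hat\kappa_1^{1/2}\|\hat Pb'\|$. So if $\|\hat\beta_u\|\le n$, deleting its coordinates beyond the $k$th changes $L_u^0$ by at most $\gamma_0/2+\gamma_0/2$. By Step 1, the excess loss at such a level is greater than $\gamma_0$. By (S.9), this can happen at no more than half of the levels. The three events have joint probability above $0.7$, and (S.1) gives the bound in $L^2(\Omega)$.

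Repeat the construction with $l+n-1$ in place of $k$. Each stage uses the lowest remaining frequencies, so the resulting ordering contains every cosine. At all other sample sizes, use any tuning that satisfies (2.2). ∎

## References

Belloni, A. and V. Chernozhukov (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics 39*, 82–130.

Belloni, A., V. Chernozhukov, D. Chetverikov, and I. Fernández-Val (2019). Conditional quantile processes based on series or many regressors. *Journal of Econometrics 213*, 4–29.

Caponnetto, A. and E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics 7*, 331–368.

Cardot, H., C. Crambes, and P. Sarda (2005). Quantile regression when the covariates are functions. *Journal of Nonparametric Statistics 17*, 841–856.

Davis, C. and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis 7*, 1–46.

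de Boor, C. (2001). *A Practical Guide to Splines* (Revised ed.). New York: Springer.

Hall, P. and J. L. Horowitz (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics 35*, 70–91.

Hu, B. and J. Cao (2026). Locally sparse estimation for simultaneous functional quantile regression. arXiv:2602.01691.

Hu, B., X. Hu, H. Liu, J. You, and J. Cao (2024). Simultaneous functional quantile regression. *Statistica Sinica*, doi:10.5705/ss.202021.0248. Statements and numbering refer to the accepted preprint SS-2021-0248.

Hucker, L. and M. Wahl (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

Kato, K. (2012). Estimation in functional linear quantile regression. *The Annals of Statistics 40*, 3108–3136.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics 26*, 755–770.

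Lai, M.-J. and L. L. Schumaker (2007). *Spline Functions on Triangulations*. Cambridge: Cambridge University Press.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, pp. 148–188. Cambridge: Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.
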